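# Beyond Majority-Vote: Sharp Thresholds for Sequence Reconstruction from Random Outputs up to Error Fraction One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary sequence of length $k$ is observed through independent, uniformly random error vectors of Hamming weight at most $t$ (Levenshtein's channel) or exactly $t$. For both channels and all $k^{1-o(1)}\le t<k/2$, we determine up to a factor $1+o(1)$ the number of outputs at which an uncoded sequence can be reconstructed with high probability. Bit-wise majority-vote attains this threshold if and only if $k-2t=k^{1-o(1)}$. It can therefore be far from optimal on random outputs even for Levenshtein's channel, where it is optimal in the worst case. With exactly $t$ errors and $k=2t+1$, it needs about $2k^2\ln k$ outputs, while the threshold is $2k/\log_2k$. We also construct a one-pass, linear-time weighted majority-vote decoder. It comes within any fixed factor $1+\varepsilon$ of the threshold on Levenshtein's channel when $(k-2t)/\sqrt k\to\infty$, and on the exact-weight channel when this ratio outgrows every power of $\ln k$.

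## I. Introduction

Levenshtein [1] asked how many distinct noisy copies of a sequence are needed to determine it. For binary sequences of length $k$ with at most $t$ substitutions per copy, he found the worst-case answer and showed that bit-wise majority-vote attains it. Later work treats efficient decoding of codes [2], list decoding [3], and conditions on the distances between copies [4]. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [5] recently showed that majority-vote is no longer optimal when every copy has *exactly* $t$ errors. The loss they found is less than a factor of two.

When $t$ is linear in $k$, these worst-case numbers are exponential, and typical outputs determine the sequence much sooner. The exact-$t$ channel was introduced in [6] as a tractable version of Levenshtein's channel in which to study this. Majority-vote on random outputs is analysed in [3], [6] and simulated in [5]. On a memoryless binary symmetric channel [1], [7] the positions decouple, and majority-vote is the maximum-likelihood rule. A constraint on the error weight couples the positions, and to our knowledge the number of random outputs needed by an *optimal* decoder has not been determined.

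We determine this number asymptotically for both channels, for all $k^{1-o(1)}\le t<k/2$. For $t\le k^{1-\Omega(1)}$ a bounded number of outputs suffices. The answer is governed by $\kappa=(k-2t)/\sqrt k$, and it departs from that of majority-vote as $t/k$ approaches $1/2$.

- On Levenshtein's channel with $\kappa\to\infty$, majority-vote uses $\ln k/\ln(\kappa^2)$ times as many outputs as necessary. A linear-time weighted vote removes this loss. The same holds on the exact-$t$ channel when $\kappa$ outgrows every power of $\ln k$.
- On Levenshtein's channel with bounded $\kappa$, the threshold is linear in $k$, with an explicit constant. Majority-vote needs order $k\ln k$ outputs.
- On the exact-$t$ channel with $\kappa^2=O(\ln k)$, the threshold has order $k/\ln k$, again with an explicit constant. The loss of majority-vote reaches a factor of order $k\ln^2k$.

Outside the ranges in the first item, our thresholds are information-theoretic, and we give no efficient decoder attaining them.

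Several ideas come from other settings. An output of Levenshtein's channel is a positive example of a halfspace, and learning from such examples in polynomial time is studied in [8]. For bounded $\kappa$ we reduce the problem to a binary perceptron, whose transition was predicted in [9], and apply the entropy formula of Barbier et al. [10]. The quantity $2k/\log_2k$ and first-moment arguments for it are familiar from coin weighing and pooled data [11], [12]. Weighting outputs by their error budget was proposed in [5]. Our particular weights resemble margin-based learning [13] and multistage detection [14].

Section II sets up the model and summarises the thresholds. Section III analyses majority-vote and proves a lower bound for all decoders. Section IV presents the weighted decoder. Sections V and VI treat the highest noise levels of the two channels.

## II. Preliminaries & System Setup

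### A. Notation

Vectors are bold, $\mathbf a[j]$ is the $j$-th entry of $\mathbf a$, and $[n]=\{1,\dots,n\}$. We write $\mathrm{wt}$ and $d_{\mathrm H}$ for Hamming weight and distance, and $S_t(\mathbf u)$ and $B_t(\mathbf u)$ for the sphere and ball of radius $t$ in $\mathbb F_2^k$. Entropies are in nats, and $h$ is the binary entropy function. The variable $Z$ is a standard Gaussian, with tail function $\bar\Phi$.

Limits are taken as $k\to\infty$, and *whp* means with probability $1-o(1)$. The letter $C$ denotes a positive constant that may change between occurrences.

We assume throughout that $k^{1-o(1)}\le t<k/2$, and set
$$p=\frac tk,\qquad \Delta=k-2t,\qquad \kappa=\frac{\Delta}{\sqrt k},\qquad s=\frac k\Delta .$$
For $0<x<\frac12$ let
$$\beta(x)=-\tfrac12\ln\big(4x(1-x)\big),\qquad \lambda(x)=\ln\frac{1-x}{x},$$
and write $\beta=\beta(p)$ and $\lambda=\lambda(p)$. Then $s^2=k/\kappa^2$ and $\beta=-\frac12\ln(1-s^{-2})$. In particular $1/(2s^2)\le\beta=o(\ln k)$, and $\beta\sim1/(2s^2)$ if $s\to\infty$.

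The equivocation of a uniform bit over a Gaussian channel with signal-to-noise ratio $r$ is
$$\mathcal H(r)=\mathbb E\ln\big(1+e^{-2r-2\sqrt r Z}\big).$$
It decreases continuously from $\ln2$ to $0$ on $[0,\infty)$.

### B. System Setup and Channel Model

**Definition 1.** On input $\mathbf u\in\mathbb F_2^k$ the outputs are $\mathbf y_i=\mathbf u\oplus\mathbf z_i$, $i\in[N]$. The error vectors $\mathbf z_i$ are independent and uniform on $B_t(\mathbf 0)$ (the *up-to-$t$ channel*) or on $S_t(\mathbf 0)$ (the *exact-$t$ channel*). They form the rows of the *error matrix*, whose column sums are $c_1,\dots,c_k$. The *candidate set* $U_N$ is $\bigcap_iB_t(\mathbf y_i)$ or $\bigcap_iS_t(\mathbf y_i)$, respectively.

We never need more than $k^3$ outputs, and that many are distinct whp. Our results therefore also hold for uniformly random *distinct* outputs, as in [5], [6].

**Definition 2.** A quantity $N^\star$ is the *reconstruction threshold* if the following hold for uniform $\mathbf u$ and every fixed $\varepsilon\in(0,1)$.

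1. If $N\ge(1+\varepsilon)N^\star$, then $U_N=\{\mathbf u\}$ whp.
2. If $N\le(1-\varepsilon)N^\star$, then every decoder fails whp.

Both properties are monotone in $N$. The law of $|U_N|$ does not depend on $\mathbf u$, so the first property holds for each fixed $\mathbf u$ as well.

**Lemma 1.** *For uniform $\mathbf u$, the largest success probability of a decoder is $\mathbb E[1/|U_N|]$. In particular, if some decoder succeeds whp, then $U_N=\{\mathbf u\}$ whp.*

*Proof:* All candidates have the same likelihood, so the posterior law of $\mathbf u$ is uniform on $U_N$. ∎

**Lemma 2.** *Let $\mathbf z$ be uniform on $B_t(\mathbf 0)$, and let $\theta=\binom kt/|B_t(\mathbf 0)|$. Then $\theta\ge1/s$ and $\mathbb E[t-\mathrm{wt}(\mathbf z)]\le s$. If $\kappa\ge1$, then also $\theta\le C/s$.*

*Proof:* Let $r_w=\binom k{w-1}/\binom kw=w/(k-w+1)$. For $w\le t$ we have $r_w\le t/(k-t)\le1-1/s$. Thus $t-\mathrm{wt}(\mathbf z)$ is stochastically dominated by a geometric variable on $\{0,1,\dots\}$ with ratio $1-1/s$. This gives the first two claims.

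The last claim is trivial for $s<16$. Otherwise $16\le s\le\sqrt k\le\min\{\Delta,t\}$, and for $t-s\le w\le t$,
$$1-r_w=\frac{k-2w+1}{k-w+1}\le\frac{4\Delta}{k/2}=\frac8s .$$
Hence $\binom k{t-i}\ge(1-8/s)^s\binom kt\ge2^{-16}\binom kt$ for $0\le i\le s$. Summing over $i$ completes the proof. ∎

### C. Known Results

**Theorem 1** ([5, Th. 2]). *For $1\le t<k/2$, two spheres of radius $t$ with distinct centres share at most $2\binom{k-2}{t-1}$ points.*

For $k\ge4$ this is at most a $2/3$ fraction of a sphere.

The next result is used only in Section VI. For fixed $\kappa_0\ge0$ and $q\in[0,1]$, define
$$\sigma(q)=\inf_{r\ge0}\Big\{\mathcal H(r)+\frac{r(1-q)}2\Big\},\qquad g_q=\bar\Phi\Big(\frac{\kappa_0-\sqrt q\,Z}{\sqrt{1-q}}\Big),\tag{1}$$
where $g_1=\mathbb 1\{Z\ge\kappa_0\}$.

**Theorem 2** ([10, Th. 1], special case). *Fix $a>0$ and $\delta\in(0,1)$. Let $\mathbf u,\mathbf x_1,\dots,\mathbf x_M$ be independent and uniform in $\mathbb F_2^k$, with $M/k\to a$. Define labels*
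$$\ell_i=A_i\,\mathbb 1\{k-2d_{\mathrm H}(\mathbf x_i,\mathbf u)\ge\kappa_0\sqrt k\},$$
*where the $A_i$ are further independent Bernoulli$(\delta)$ variables. Then*
$$\ln2-\tfrac1kH(\ell_1,\dots,\ell_M\mid\mathbf x_1,\dots,\mathbf x_M)\to\sup_{q\in[0,1]}\big\{\sigma(q)-a\,\mathbb E\,h(\delta g_q)\big\}.$$

This is the case of [10] with a uniform $\pm1$ signal, a uniform $\pm1$ matrix, and the output function $\varphi(z,A)=A\mathbb 1\{z\ge\kappa_0\}$. In the notation used there, $\psi_{P_0}(r)=\mathcal H(r)+r/2-\ln2$ and $\Psi_{P_{\rm out}}(q;1)=-\mathbb E\,h(\delta g_q)$.

A law on $\{0,1\}^k$ is negatively associated if the probability of a vector is a log-concave function of its weight with no internal zeros [15, Th. 2.7]. This covers both error laws. By the closure properties in [16], the column sums are then negatively associated. For every $x$, every monotone $f$ and all $j\ne l$, this gives
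$$\Pr[c_j\le x\text{ for all }j]\le\prod_j\Pr[c_j\le x],\qquad \operatorname{Cov}\big(f(c_j),f(c_l)\big)\le0.\tag{2}$$

We also use the inequalities of Hoeffding, Bernstein and Efron–Stein [17], [18], and three standard facts:

- A sum of $n$ signs drawn without replacement is sub-Gaussian with variance proxy $n$, so its variance is at most $n$.
- A sum of independent Bernoulli variables with total variance $v$ takes each value with probability at most $C/\sqrt v$.
- The probability $b=\Pr[\mathrm{Bin}(k,p)=t]$ is at least $1/\sqrt{2k}$.

Table I summarises our thresholds. For either channel, every sequence $t(k)$ has a subsequence in one of the listed regimes.

**Table I. Thresholds for random outputs, up to a factor $1+o(1)$**

| Channel | Regime | Optimal decoder | Source | Majority-vote (Th. 3) |
|---|---|---|---|---|
| up-to-$t$ | $\kappa\to\infty$ | $\ln(\kappa^2)/\beta$ | Cor. 6 | $\ln k/\beta$ |
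| up-to-$t$ | $\kappa\to\kappa_0<\infty$ | $\alpha^\star k$, see (7) | Th. 9 | $2k\ln k/\mu^2$ |
| exact-$t$ | $\kappa^2/\ln k\to\infty$ | $\ln(\kappa^2/\ln k)/\beta$ | Th. 8 | $\ln k/\beta$ |
| exact-$t$ | $\kappa^2/\ln k\to\xi<\infty$ | $a^\star k/\ln k$, where $a^\star=2\mathcal H(\xi a^\star)$ | Th. 8 | $\ln k/\beta$ |

Here $\mu=\mathbb E[Z\mid Z\ge\kappa_0]$.

## III. Majority-Vote Decoding and a Limit for All Decoders

### A. The threshold of majority-vote

**Lemma 3.** *Let $0<x<\frac12$ and $c\sim\mathrm{Bin}(N,x)$. Then*
$$C^{-1}e^{-\beta(x)N-\lambda(x)\sqrt N}\le\Pr[c>N/2]\le\Pr[c\ge N/2]\le e^{-\beta(x)N}.$$
*If $N\to\infty$ and $\beta(x)N\to\infty$, the left side equals $e^{-(1+o(1))\beta(x)N}$.*

*Proof:* We have
$$\Pr[c=w]=\binom Nw2^{-N}e^{-\beta(x)N}e^{-\lambda(x)(w-N/2)}.$$
Summing over $w\ge N/2$ gives the upper bound. The range $N/2<w\le N/2+\sqrt N$ has probability at least $1/C$ under $\mathrm{Bin}(N,\frac12)$, which gives the lower bound. Finally, $\beta(x)=\ln\cosh(\lambda(x)/2)$, so $\lambda(x)\le C(\beta(x)+\sqrt{\beta(x)})$. Under the last assumptions, $\lambda(x)\sqrt N=o(\beta(x)N)$. ∎

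Let $\bar p=\mathbb E[\mathrm{wt}(\mathbf z_1)]/k$, so that $c_j\sim\mathrm{Bin}(N,\bar p)$. On the exact-$t$ channel $\bar p=p$. On the up-to-$t$ channel $p/2\le\bar p\le p$, since $\binom kw$ increases for $w\le t$.

**Theorem 3.** *Let $N_{\rm vote}=\ln k/\beta(\bar p)$ and fix $\varepsilon\in(0,1)$. On either channel, majority-vote succeeds whp if $N\ge(1+\varepsilon)N_{\rm vote}$. Whp it fails simultaneously for all $N\le(1-\varepsilon)N_{\rm vote}$.*

*On the up-to-$t$ channel, $N_{\rm vote}\sim\ln k/\beta$ if $\kappa\to\infty$, and $N_{\rm vote}\sim2k\ln k/\mu^2$ if $\kappa\to\kappa_0<\infty$.*

*Proof:* The first claim follows from Lemma 3 and a union bound over positions.

Let $N_1=\lfloor(1-\varepsilon)N_{\rm vote}\rfloor$. This tends to infinity and is at most $2k^2\ln k$. The lower bound of Lemma 3 decreases in $N$, so $\Pr[c_j>N/2]\ge k^{-1+\varepsilon-o(1)}$ uniformly for $N\le N_1$. By (2), majority-vote succeeds at any one such $N$ with probability at most $\exp(-k^{\varepsilon-o(1)})$. A union bound over $N\le N_1$ proves the second claim.

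If $\kappa\to\infty$, Lemma 2 gives $0\le p-\bar p\le1/\Delta$, which is both $o(p)$ and $o(1-2p)$. Hence $\beta(\bar p)\sim\beta$. If $\kappa\to\kappa_0$, the central limit theorem gives $\sqrt k(1-2\bar p)\to\mu$, so $\beta(\bar p)\sim\mu^2/(2k)$. ∎

**Remark 1.** On the exact-$t$ channel, the early-termination rule of [5, Th. 3] is triggered at an odd $N$ precisely when majority-vote is correct. Its first triggering time, estimated there by simulation, is therefore $(1+o(1))\ln k/\beta$ whp.

### B. A lower bound for every decoder

Let $Q$ be the law under which $\mathbf u$ is uniform and the entries of the error matrix are independent Bernoulli$(p)$ variables. Under $Q$, each error vector of weight at most $t$ has probability at least $p^t(1-p)^{k-t}=b/\binom kt$. For uniform $\mathbf u$, every event $\mathcal E$ therefore satisfies
$$\Pr[\mathcal E]\le K^NQ(\mathcal E).\tag{3}$$
Here $K=1/b\le\sqrt{2k}$ on the exact-$t$ channel. On the up-to-$t$ channel $K=\theta/b$, which is at most $C\kappa$ for $\kappa\ge1$ by Lemma 2.

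**Theorem 4.** *Let $L=\kappa^2$ on the up-to-$t$ channel and $L=\kappa^2/\ln k$ on the exact-$t$ channel. Suppose $L\to\infty$, and fix $\varepsilon\in(0,1)$. If $\mathbf u$ is uniform and $N\le(1-\varepsilon)\ln L/\beta$, then every decoder fails whp.*

*Proof:* We first note that $\ln L/\beta\to\infty$. Indeed, $\beta$ is bounded for $p\ge\frac14$, while $\ln L\sim\ln k$ for $p<\frac14$.

Take $N=\lfloor(1-\varepsilon)\ln L/\beta\rfloor$. Under $Q$, majority-vote is optimal and the columns are independent. By Lemma 3, $Q(c_j>N/2)\ge L^{-1+\varepsilon/2}$ for large $k$. By (3), every decoder succeeds with probability at most
$$\exp\big(N\ln K-(k/L)L^{\varepsilon/2}\big).\tag{4}$$
Since $N\le2(k/\kappa^2)\ln L$, on both channels we have $N\ln K\le C(k/L)\ln^2L$. As $L\le k$ and $L\to\infty$, the bound (4) tends to zero. ∎

## IV. Weighted Majority-Vote Decoders

### A. Weights

On the up-to-$t$ channel, an output carries information about position $j$ only if it has spent all $t$ errors elsewhere. Otherwise its $j$-th bit is a fair coin. Only about one output in $s$ is informative, and majority-vote cannot tell which. A rough estimate of $\mathbf u$ lets us discard most of the others, by keeping the outputs *farthest* from the estimate.

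Given an estimate $\hat{\mathbf u}$, let $d_{ij}$ be the distance between $\mathbf y_i$ and $\hat{\mathbf u}$ on the positions other than $j$. Given a bound $m$ on the number of errors in $\hat{\mathbf u}$, define weights and votes by
$$w_{ij}=\begin{cases}\mathbb 1\{d_{ij}\ge t-2\sqrt m\}&\text{(up-to-}t),\\ d_{ij}-t+\frac12&\text{(exact-}t),\end{cases}\qquad v_j=\sum_{i=1}^Mw_{ij}(-1)^{\mathbf y_i[j]}.\tag{5}$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\kappa\ge2$ and $1\le m\le s^2$, and fix $\mathbf u,\hat{\mathbf u}$ with $d_{\mathrm H}(\hat{\mathbf u},\mathbf u)\le m$. On either channel, for every $j$,*
$$\Pr\big[(-1)^{\mathbf u[j]}v_j\le0\big]\le\exp\Big(-\frac M{C_0s\sqrt m}\Big).$$

*Proof:* Consider one output $\mathbf y_i$, and put $\chi_l=(-1)^{\mathbf z_i[l]}$. Let $W$ be the weight of $\mathbf z_i$ outside position $j$. Let $F$ be the set of positions $l\ne j$ with $\hat{\mathbf u}[l]\ne\mathbf u[l]$, and let $X=\sum_{l\in F}\chi_l$. Then $d_{ij}=W+X$, and $(-1)^{\mathbf u[j]}v_j$ is a sum of $M$ independent copies of $\zeta=\chi_jw_{ij}$.

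*Up-to-$t$ channel.* Given $W=t-n$, the variable $X$ is a sum of $|F|$ draws without replacement from $k-1$ signs with total $\Delta-1+2n$. Its conditional variance is at most $m$. Since $m\le s^2\le k/4$,
$$0\le\mathbb E[X\mid W=t-n]\le\frac{m(\Delta+2n)}k\le\sqrt m+\frac n2.\tag{6}$$

Given the errors outside $j$, the sign $\chi_j$ is uniform if $W<t$, and equals $1$ if $W=t$. Also $\Pr[W=t]=\theta(1-p)\ge1/(2s)$. Chebyshev's inequality therefore gives
$$\mathbb E\zeta=\Pr[W=t]\,\Pr[X\ge-2\sqrt m\mid W=t]\ge\frac3{8s}.$$

For the second moment, note that $\Pr[W=t-n]\le2\theta$ for all $n\ge0$. If $W=t-n$ with $n\ge12\sqrt m$, then by (6) the event $w_{ij}=1$ requires $X$ to exceed its conditional mean by at least $n/2-3\sqrt m\ge n/4$. This has conditional probability at most $16m/n^2$. By Lemma 2,
$$\mathbb E\zeta^2\le2\theta\Big(12\sqrt m+1+\sum_{n\ge12\sqrt m}\frac{16m}{n^2}\Big)\le\frac{C\sqrt m}s.$$
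As $|\zeta|\le1$, Bernstein's inequality gives the claim.

*Exact-$t$ channel.* Here $W=t$ if $\chi_j=1$, and $W=t-1$ if $\chi_j=-1$. Thus $\zeta=\frac12+\chi_jX$.

Given $\chi_j$, the variable $\chi_jX$ is sub-Gaussian with variance proxy $m$ about its conditional mean $|F|(\chi_j\Delta-1)/(k-1)$. This conditional mean has expectation $|F|(\kappa^2-1)/(k-1)\ge0$. It lies in an interval of half-length $|F|\Delta/(k-1)\le2m/s\le2\sqrt m$.

Hence $\mathbb E\zeta\ge\frac12$, and $\zeta$ is sub-Gaussian with variance proxy $5m$. The probability in question is at most $e^{-M/(40m)}$, and $m\le s\sqrt m$. ∎

### B. The decoder

A round of weighted voting is cheap once the estimate has far fewer than $s^2$ errors. We therefore use plain majority-vote only until that point is reached.

> **Algorithm 1: Iterated Weighted Majority-Vote Decoder**
>
> **Input:** $k$, $t$, a parameter $\varepsilon\in(0,1)$, and a stream of outputs.
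>
> 1. Let $\hat{\mathbf u}$ be the bit-wise majority of the first $N_0=\lceil(1+\varepsilon)\ln(\kappa^2)/\beta\rceil$ outputs, with ties broken arbitrarily.
> 2. Set $m\leftarrow s^2\kappa^{-\varepsilon}$.
> 3. While $m\ge1$:
>    - Compute all votes (5) from $M=\lceil2C_0s\sqrt m\,\ln(k/m)\rceil$ new outputs.
>    - Set $\hat{\mathbf u}[j]\leftarrow\mathbb 1\{v_j<0\}$ for all $j$, and $m\leftarrow m/4$.
> 4. Return $\hat{\mathbf u}$.

**Theorem 5.** *Let $\kappa\to\infty$ and fix $\varepsilon\in(0,1)$. On either channel and for every $\mathbf u$, Algorithm 1 returns $\mathbf u$ whp. It uses $(1+\varepsilon+o(1))\ln(\kappa^2)/\beta$ outputs, reads each once, and performs $O(k)$ arithmetic operations per output.*

*Proof:* We show that whp $d_{\mathrm H}(\hat{\mathbf u},\mathbf u)\le m$ whenever the loop condition is tested. At termination $m<1$, so this implies $\hat{\mathbf u}=\mathbf u$.

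Let $m_0=s^2\kappa^{-\varepsilon}$. By Lemma 3 and $\bar p\le p$, the expected number of errors after Step 1 is at most $ke^{-\beta N_0}\le m_0\kappa^{-\varepsilon}$. By Markov's inequality, the claim fails initially with probability at most $\kappa^{-\varepsilon}$.

Suppose the claim holds at the start of a round. The new error vectors are independent of $\hat{\mathbf u}$, so by Lemma 4 the round leaves at most $k(m/k)^2$ errors in expectation. It leaves more than $m/4$ with probability at most $4m/k$. Summed over all rounds, this is at most $6m_0/k=o(1)$.

If the loop is entered, then $s^2\ge\kappa^\varepsilon\to\infty$, so $N_0=\Theta(s^2\ln\kappa)$. Since $k/m_0=\kappa^{2+\varepsilon}$, the number of outputs used in the loop is at most
$$Cs\sqrt{m_0}\sum_{i\ge0}2^{-i}\ln\big(4^i\kappa^{2+\varepsilon}\big)=O\big(s^2\kappa^{-\varepsilon/2}\ln\kappa\big)=o(N_0).$$
Finally, after one computation of $d_{\mathrm H}(\mathbf y_i,\hat{\mathbf u})$, each $d_{ij}$ takes $O(1)$ operations. ∎

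**Corollary 6.** *The reconstruction threshold is $\ln(\kappa^2)/\beta$ on the up-to-$t$ channel if $\kappa\to\infty$, and on the exact-$t$ channel if $\ln\kappa/\ln\ln k\to\infty$.*

*Proof:* Combine Theorems 4 and 5 with Lemma 1. In the second case, $\ln(\kappa^2/\ln k)\sim\ln(\kappa^2)$. ∎

**Example 1.** Let $k-2t=k^{\gamma+o(1)}$ with $\frac12<\gamma<1$. On both channels the threshold is asymptotically $(2\gamma-1)N_{\rm vote}$. For $\gamma=0.6$ and small $\varepsilon$, Algorithm 1 needs asymptotically about one fifth of the outputs that majority-vote needs.

The same argument covers Levenshtein's coded setting. For a code $\mathcal C$, we read Definition 2 and Lemma 1 with $\mathbf u$ uniform on $\mathcal C$, and with $U_N\cap\mathcal C$ in place of $U_N$.

**Corollary 7.** *Consider the up-to-$t$ channel with $t=\Omega(k)$ and $\kappa\to\infty$. Let $\mathcal C$ have minimum distance $d=o(k)$ and satisfy $\ln(2^k/|\mathcal C|)=O(d\ln(k/d))$, as codes meeting the Gilbert–Varshamov bound do. The threshold of $\mathcal C$ is $\ln\big(\min\{k/d,\kappa^2\}\big)/\beta$.*

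*Proof:* Let $L=\min\{k/d,\kappa^2\}$. If $L=\kappa^2$, the upper bound is Theorem 5. Otherwise, majority-vote on $\lceil(1+\varepsilon)\ln L/\beta\rceil$ outputs leaves at most $dL^{-\varepsilon}$ errors in expectation, so the nearest codeword is $\mathbf u$ whp.

For the lower bound, repeat the proof of Theorem 4 with this $L$. Since $\beta$ is bounded, $N\to\infty$. The bounds (3) and (4) gain a factor $2^k/|\mathcal C|$. The function $x^{-1}\ln x$ decreases for $x\ge e$, so the logarithm of this factor and $N\ln K$ are both $O((k/L)\ln^2L)$. Thus the success probability still tends to zero. ∎

## V. The Exact-$t$ Channel near $t=k/2$

Close to $t=k/2$, an optimal decoder must combine the bias of the columns with the exact distance equations. We show that each equation removes about $\frac12\ln k$ nats of the uncertainty left by the column sums.

Call a nonempty set $D\subseteq[k]$ *balanced* if every row of the error matrix has exactly $|D|/2$ ones in $D$. Flipping $\mathbf u$ on $D$ gives a candidate if and only if $D$ is balanced. We write $n=|D|$ and $\bar n=\min\{n,k-n\}$.

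**Lemma 5.** *Let $p\ge\frac14$ and $N\ge k^{3/4}$. Whp no set with $\bar n\le\sqrt k$ is balanced. A given set with $\bar n>\sqrt k$ is balanced with probability at most $\big(Ck^{-1/4}e^{-\beta n}\big)^N$.*

*Proof:* There are at most $2(k+1)^{\sqrt k}$ sets of the first kind. By Theorem 1, each is balanced with probability at most $(2/3)^N$.

For the second claim we may assume that $n$ is even. One row has $n/2$ ones in $D$ with probability
$$\frac{\Pr[\mathrm{Bin}(n,p)=\frac n2]\;\Pr[\mathrm{Bin}(k-n,p)=t-\frac n2]}{b}\le\frac{e^{-\beta n}}{\sqrt n}\cdot\frac{C\sqrt{2k}}{\sqrt{k-n}}\le\frac{Ce^{-\beta n}}{\sqrt{\bar n}}.$$
The rows are independent, so the claim follows. ∎

The next lemma shows that the row sums remain spread out after the column sums are fixed.

**Lemma 6.** *Fix $\eta\in(0,\frac12)$. Consider a random binary $N\times n$ matrix with independent columns, each uniform among the vectors of some prescribed weight in $[N/3,2N/3]$. If $N$ and $n$ are large enough, the row sums equal any given vector with probability at most $n^{-(1/2-\eta)N}$.*

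*Proof:* Let $I=\lceil(1-\eta)N\rceil$. For $i\le I$, let $f_{ij}$ be the fraction of ones in rows $i,\dots,N$ of column $j$. This is determined by the first $i-1$ rows. Given those rows, the entries of row $i$ are independent Bernoulli$(f_{ij})$ variables.

Let $\mathcal E_i$ be the event that $f_{ij}\in[\frac14,\frac34]$ for at least $n/2$ columns $j$. On $\mathcal E_i$, row $i$ has the required sum with conditional probability at most $C/\sqrt n$. So the probability that all $\mathcal E_i$ hold and all row sums are as required is at most $(C/\sqrt n)^I$.

Each $f_{ij}$ is an average of at least $\eta N$ entries. By Hoeffding's inequality, a given column has $f_{ij}\notin[\frac14,\frac34]$ for some $i\le I$ with probability at most $2Ne^{-\eta N/72}$. If some $\mathcal E_i$ fails, this happens in at least $n/2$ columns, which has probability at most
$$2^n\big(2Ne^{-\eta N/72}\big)^{n/2}\le n^{-N}.$$
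Adding the two bounds proves the lemma. ∎

**Theorem 8.** *Consider the exact-$t$ channel.*

1. *If $\kappa^2/\ln k\to\infty$, the reconstruction threshold is $\ln(\kappa^2/\ln k)/\beta$.*
2. *If $\kappa^2/\ln k\to\xi\in[0,\infty)$, the threshold is $a^\star k/\ln k$, where $a^\star$ is the unique positive solution of $a=2\mathcal H(\xi a)$. For $\xi=0$ it equals $2k/\log_2k$.*

*Proof of 1):* Let $L=\kappa^2/\ln k$. The lower bound is Theorem 4. Corollary 6 gives the upper bound along any subsequence with $\kappa>k^{1/10}$, so assume $\kappa\le k^{1/10}$.

Take $N=\lceil\ln L/\beta\rceil$. For large $k$ we have $N\ge s^2\ln L\ge k^{3/4}$, so Lemma 5 applies. The expected number of balanced sets with $\bar n>\sqrt k$ is at most
$$(Ck^{-1/4})^N(1+e^{-\beta N})^k\le\exp\Big(\frac kL-\big(\tfrac14-o(1)\big)N\ln k\Big).$$
This tends to zero, because $N\ln k\ge(k/L)\ln L$.

*Proof of 2):* The function $\mathcal H(\xi a)-a/2$ is continuous and strictly decreasing in $a$, and it changes sign. This defines $a^\star$. Fix $a>0$, and let $N=\lfloor ak/\ln k\rfloor$ and $r=\xi a$. The factor in (3) satisfies $K^N\le e^{(a/2+o(1))k}$. Put
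$$\Lambda_j=\lambda(N-2c_j),\qquad G=\sum_{j=1}^k\ln\big(1+e^{-\Lambda_j}\big).$$

Since $\lambda\sim2/s$ and $N/s^2\to r$, the variable $\Lambda_j$ converges in law to $2r+2\sqrt rZ$, and its second moment is bounded. As $0\le\ln(1+e^{-x})\le\ln2+|x|$, it follows that $\mathbb EG/k\to\mathcal H(r)$. By (2), $\operatorname{Var}G=O(k)$. Hence $G/k\to\mathcal H(r)$ in probability.

*Suppose $a<a^\star$.* Choose $g$ with $a/2<g<\mathcal H(r)$. Under $Q$, the posterior probability of the transmitted sequence is exactly $e^{-G}$. Every decoder therefore satisfies $Q(\hat{\mathbf u}=\mathbf u,\ G\ge gk)\le e^{-gk}$. By (3),
$$\Pr[\hat{\mathbf u}=\mathbf u]\le\Pr[G<gk]+e^{(a/2-g+o(1))k}\to0 .$$

*Suppose $a>a^\star$.* Choose $\gamma,\eta\in(0,\frac12)$ with
$$h(\gamma)<\frac a4,\qquad \eta(1+2a)<\frac a2-\mathcal H(r).$$
There are at most $2e^{kh(\gamma)}$ sets with $\bar n\le\gamma k$, and $(Ck^{-1/4})^N=e^{-(a/4-o(1))k}$. By Lemma 5, whp none of these sets is balanced.

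Call the column sums *typical* if they all lie in $[N/3,2N/3]$ and $G\le(\mathcal H(r)+\eta)k$. This holds whp. A balanced set must satisfy $\sum_{j\in D}\Lambda_j=0$. For given typical column sums, the number of sets with this property is at most
$$\sum_{D\subseteq[k]}\exp\Big(-\sum_{j\in D}\Lambda_j\Big)=e^G\le e^{(\mathcal H(r)+\eta)k}.$$

Fix such a set with $\bar n>\gamma k$. If it is balanced and all rows have weight $t$, then every row has sum $n/2$ on $D$ and sum $t-n/2$ on its complement. Under $Q$, given their sums, the columns are independent and uniform. Applying Lemma 6 to both blocks of columns bounds the conditional probability of this event by
$$(\gamma k)^{-(1-2\eta)N}=e^{-((1-2\eta)a-o(1))k}.$$

By (3), the probability that the column sums are typical and some set with $\bar n>\gamma k$ is balanced is at most
$$\exp\Big(k\big[\tfrac a2+\mathcal H(r)+\eta-(1-2\eta)a+o(1)\big]\Big).$$
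This tends to zero by the choice of $\eta$. Hence $U_N=\{\mathbf u\}$ whp. ∎

## VI. The Up-to-$t$ Channel near $t=k/2$

In this section $\kappa\to\kappa_0\in[0,\infty)$, the input $\mathbf u$ is uniform, and constants may depend on $\kappa_0$. The ball fills a fraction $\nu+o(1)$ of the space, where $\nu=\bar\Phi(\kappa_0)$. With $\sigma$ and $g_q$ as in (1), define
$$\tau(q)=-\frac{\mathbb E[g_q\ln g_q]}\nu,\qquad \alpha^\star=\sup_{0\le q<1}\frac{\sigma(q)}{\tau(q)}.\tag{7}$$
Both $\sigma$ and $\tau$ are positive on $[0,1)$ and vanish at $1$. We first find the exponential size of the candidate set, and then show that a subexponential set quickly collapses to one point.

### A. The size of the candidate set

Let $\langle\cdot\rangle$ denote the average over $\mathbb F_2^k$. Densities are taken relative to the uniform law.

**Lemma 7.** *Let $\mathcal O$ be any observation, and let $\mathbf z$ have density $f$ and be independent of $(\mathbf u,\mathcal O)$. Put $J(f)=I(\mathbf u;\mathbf u\oplus\mathbf z\mid\mathcal O)$. Then $J(f)\le\langle f\ln f\rangle$. If $f$ and $f'$ are bounded by a constant and $\langle|f-f'|\rangle\to0$, then $J(f)-J(f')\to0$ uniformly in $\mathcal O$.*

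*Proof:* Let $\phi(x)=x\ln x$, and let $\pi$ be the posterior law of $\mathbf u$ given $\mathcal O$. Then
$$J(f)=H(\mathbf u\oplus\mathbf z\mid\mathcal O)-H(\mathbf z)=\langle\phi(f)\rangle-\mathbb E\langle\phi(\pi*f)\rangle .$$
The subtracted term is nonnegative, which proves the first claim.

For every $\eta>0$, the inequality $|\phi(x)-\phi(x')|\le\eta+C_\eta|x-x'|$ holds on any fixed bounded interval. Convolution with $\pi$ increases neither the maximum of $f$ nor the distance $\langle|f-f'|\rangle$. This proves the second claim. ∎

**Lemma 8.** *Fix $\alpha>0$ and let $N=\lfloor\alpha k\rfloor$. Then, in probability,*
$$\tfrac1k\ln|U_N|\to\Sigma(\alpha):=\sup_{q\in[0,1]}\{\sigma(q)-\alpha\tau(q)\}.$$

*Proof:* We first find the limit of $\frac1k\mathbb E\ln|U_N|=\frac1kH(\mathbf u\mid\mathbf y_1,\dots,\mathbf y_N)$. The examples with label $1$ in Theorem 2 will play the role of channel outputs. Taking $\delta$ small makes the other examples uninformative.

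Apply Theorem 2 with $\delta\le\frac12$ and $a=\alpha/(\delta\nu)$. Let $B'=\{\mathbf z:k-2\,\mathrm{wt}(\mathbf z)\ge\kappa_0\sqrt k\}$, and let $\nu_k=|B'|/2^k$, so that $\nu_k\to\nu$. Write $\mathbf x$ and $\ell$ for all examples and all labels. Then
$$H(\mathbf u\mid\mathbf x,\ell)=k\ln2-H(\ell\mid\mathbf x)+M\nu_kh(\delta).$$
We have $\mathbb Eg_q=\nu$, and $h(\delta g)-g\,h(\delta)=-\delta g\ln g+O(\delta^2)$ uniformly for $g\in[0,1]$. Therefore
$$\lim_{k\to\infty}\tfrac1kH(\mathbf u\mid\mathbf x,\ell)=\Sigma(\alpha)+O(\delta).\tag{8}$$

The labels are independent of $\mathbf u$. Given the labels, the vectors $\mathbf x_i\oplus\mathbf u$ are independent of each other and of $\mathbf u$. Such a vector is uniform on $B'$ if $\ell_i=1$. If $\ell_i=0$, it has density
$$f=\frac{1-\delta\mathbb 1_{B'}}{1-\delta\nu_k},\qquad\text{so that}\qquad \langle f\ln f\rangle\le\langle(f-1)^2\rangle=O(\delta^2).$$

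We now change the observations one at a time, bounding each change of conditional entropy by Lemma 7.

- Removing the examples with label $0$ costs $O(M\delta^2)=O(\delta k)$.
- The number of examples with label $1$ differs from $N$ by $o(k)$ in mean absolute value. Each carries $O(1)$ nats, so making their number exactly $N$ costs $o(k)$.
- The balls $B'$ and $B_t(\mathbf 0)$ are nested, and both have size $(\nu+o(1))2^k$. Replacing the first by the second in all $N$ examples costs $o(k)$.

Letting $\delta\to0$ in (8) gives $\frac1k\mathbb E\ln|U_N|\to\Sigma(\alpha)$.

For concentration, let $U^{(i)}$ be the candidate set without output $i$, and let $\omega(\mathbf y)=|U^{(i)}\cap B_t(\mathbf y)|/|U^{(i)}|$. Given the other outputs, $\mathbf u$ is uniform on $U^{(i)}$, so $\mathbf y_i=\mathbf y$ with probability $\omega(\mathbf y)/|B_t(\mathbf 0)|$. Hence
$$\Pr[\omega(\mathbf y_i)\le x]\le\frac{x2^k}{|B_t(\mathbf 0)|}\le Cx.$$
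Thus $\ln|U^{(i)}|-\ln|U_N|=-\ln\omega(\mathbf y_i)$ has bounded second moment. The Efron–Stein inequality, applied to $\mathbf z_1,\dots,\mathbf z_N$, gives $\operatorname{Var}\ln|U_N|=O(k)$. ∎

### B. From few candidates to one

**Lemma 9.** *For large $k$, a fixed sequence at distance $n\ge1$ from $\mathbf u$ is excluded by one output with probability at least $C^{-1}\sqrt{n/k}$.*

*Proof:* Let $D$ be the set of positions where the two sequences differ. Let $X$ and $X'$ be the sums of $(-1)^{\mathbf z[j]}$ over $D$ and over its complement. A vector $\mathbf z$ lies in $B_t(\mathbf 0)$ and excludes the sequence exactly when
$$\Delta-X\le X'<\Delta+X.\tag{9}$$
It suffices to bound the probability of (9) from below for $\mathbf z$ uniform on $\mathbb F_2^k$. In that case $X$ and $X'$ are independent. Recall that $\Delta=O(\sqrt k)$.

Let $n\le k/2$. With probability at least $1/C$ we have $\sqrt n/2\le X\le2\sqrt n$. The interval in (9) then contains $X$ integers with the parity of $X'$, all of size $O(\sqrt k)$. By the local limit theorem, $X'$ takes each of these values with probability at least $1/(C\sqrt k)$.

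Let $n>k/2$. With probability at least $1/C$ we have both $X>\Delta+2\sqrt k$ and $|X'|\le2\sqrt k$. Together these imply (9). ∎

**Theorem 9.** *If $\kappa\to\kappa_0\in[0,\infty)$, then $0<\alpha^\star<\infty$, and the reconstruction threshold of the up-to-$t$ channel is $\alpha^\star k$.*

*Proof:* Clearly $\alpha^\star>0$. By (7), $\Sigma(\alpha)>0$ for $\alpha<\alpha^\star$, and $\Sigma(\alpha)=0$ otherwise. For $\alpha<\alpha^\star$, Lemmas 1 and 8 show that every decoder fails whp on $\lfloor\alpha k\rfloor$ outputs.

We have $\ln\binom kn\le n\ln(ek/n)\le2\sqrt{nk}$. By Lemma 9 and a union bound, $U_N=\{\mathbf u\}$ whp when $N/k$ is a large enough constant. Thus $\alpha^\star<\infty$.

Now let $N=\lfloor\alpha^\star k\rfloor$, so that $|U_N|=e^{o(k)}$ whp. Fix $\eta>0$ and take $\lceil\eta k\rceil$ more outputs. Choose $\gamma>0$ such that $n\ln(ek/n)\le\eta\sqrt{nk}/(2C)$ for all $n\le\gamma k$, where $C$ is the constant of Lemma 9. Given $\mathbf u$ and $U_N$, the expected number of wrong candidates that survive is at most
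$$\sum_{1\le n\le\gamma k}e^{-\eta\sqrt{nk}/(2C)}+|U_N|\,e^{-\eta\sqrt\gamma\,k/C}.$$
Whp this is $o(1)$. Since $\eta$ was arbitrary, the theorem follows. ∎

We can now say exactly when majority-vote is asymptotically optimal.

**Corollary 10.** *On either channel, with $k^{1-o(1)}\le t<k/2$, the quantity $N_{\rm vote}$ is the reconstruction threshold if and only if $k-2t=k^{1-o(1)}$.*

*Proof:* If $\Delta=k^{1-o(1)}$, then $\ln(\kappa^2)\sim\ln k$, and the claim follows from Theorem 3 and Corollary 6.

Otherwise there are $\delta\in(0,1)$ and a subsequence on which $\kappa^2\le k^{1-\delta}$ and one row of Table I applies. Along it, $N_{\rm vote}/N^\star\ge(1-o(1))/(1-\delta)$ in the first and third rows. In the other two rows the ratio tends to infinity. ∎

**Example 2.** Let $k=2t+1$, so that $\kappa\to0$. On the exact-$t$ channel, $N_{\rm vote}\sim2k^2\ln k$, while the threshold is $2k/\log_2k$.

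On the up-to-$t$ channel, $N_{\rm vote}\sim\pi k\ln k$. By symmetry $\tau(q)=\mathbb E\,h(g_q)$, so $\alpha^\star$ is the critical ratio of the binary perceptron, evaluated numerically in [9], [10] as about $1.25$.

Fixing the error weight therefore makes majority-vote worse by a factor of order $k$, and makes the optimal decoder better by a factor of order $\ln k$.

## VII. Conclusion

For $k^{1-o(1)}\le t<k/2$, we found the asymptotic number of random outputs needed to reconstruct a binary sequence under at most $t$, or exactly $t$, substitutions. Majority-vote attains this number precisely when $k-2t=k^{1-o(1)}$. A linear-time weighted vote attains it, within any fixed factor $1+\varepsilon$, over a much larger range.

Two ranges remain algorithmically open: bounded $\kappa$ on the up-to-$t$ channel, and $\kappa\le(\ln k)^{O(1)}$ on the exact-$t$ channel. For $\kappa\to0$ the first is the binary perceptron, where a gap between efficient and optimal algorithms is conjectured [10]. Our results concern random outputs only, and do not settle the worst-case conjecture of [5].
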